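# On the cost of squaring in deep Heaviside networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a deep Heaviside network must be to approximate $x^2$, or any other non-constant polynomial, with error $2^{-n}$. With skip connections, the minimal numbers of neurons and parameters are asymptotic to $n^2/(2\log n)$ and $n^3/(3\log n)$. With linear neurons, they are asymptotic to $2^{3/2}n^{3/2}/\log n$ and $3^{4/3}n^{7/3}/(2\log n)$. The four exponents are the same for all non-constant analytic functions. If linear neurons are also admitted in the last hidden layer, the cost of a polynomial drops to $O(n2^{\log^*n})$, almost that of ReLU networks. As an application, two $n$-bit integers can be multiplied with $O(n2^{\log^*n})$ threshold gates.

## 1 Introduction

The Heaviside function $\sigma_0(x)=\mathbb I(x\ge0)$ is the oldest activation function [2], and a neuron that uses it emits a single bit. Kong, Chen, Langer and Schmidt-Hieber [1] studied deep Heaviside networks (DHNs) as approximators. They showed that a plain DHN needs $\gtrsim 2^n$ neurons to approximate a non-constant continuous function with error $2^{-n}$, and they proposed two remedies. In a *skip-DHN*, hidden neurons may be connected directly to the input. In a *lin-DHN*, each hidden layer except the last has $s$ additional neurons with linear activation.

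The standard test for an activation function is the square function, which gives access to products and polynomials. For ReLU networks, error $2^{-n}$ costs $\asymp n$ neurons and parameters [3, 4]. For both augmented classes, [1, Corollary 5] gives $O(n^2)$ neurons and $O(n^3)$ parameters, with widths that increase from layer to layer.

We ask how much of this gap is real, and what causes it. The lower bounds of [1] count constant pieces and give only $\gtrsim n$ neurons. Bounds based on the VC dimension concern the worst member of a function class and say nothing about a given target. A natural suspect is multiplication, since one ReLU neuron multiplies a bit by a bounded real number [4], whereas Heaviside and linear neurons cannot do so exactly.

Arithmetic with threshold gates has mostly been studied at constant depth and with binary inputs [5, 6, 7]. At unrestricted depth, the algorithm of Harvey and van der Hoeven [8] multiplies $n$-bit integers with $O(n\log n)$ Boolean gates. Such results do not determine the size of a DHN, which has to extract the digits of a real input and pay for every digit that it keeps from one layer to the next.

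We find the minimal size of skip-DHNs (Section 2) and lin-DHNs (Section 3), including the leading constants. The gap to ReLU networks is real, but multiplication is not its cause: the square function costs asymptotically the same as the identity. The cost comes from reading the input and bringing $n$ bits together in the last hidden layer. Once that layer may contain linear neurons, three neurons per layer and almost linear depth suffice. The same construction gives small threshold circuits for integer multiplication (Section 4). Table 1 collects the results.

**Table 1. Minimal size for approximating $x^2$ on $[0,1]$ with error $2^{-n}$.**

| Network class | Neurons | Parameters | Source |
|---|---|---|---|
| plain DHN | $\asymp 2^n$ | $\asymp 2^n$ | [1] |
| skip-DHN | $\sim \frac12\, n^2/\log n$ | $\sim \frac13\, n^3/\log n$ | Theorem 2 |
| lin-DHN | $\sim 2^{3/2}\,n^{3/2}/\log n$ | $\sim \frac12 3^{4/3}\,n^{7/3}/\log n$ | Theorem 4 |
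| lin-DHN, last layer augmented | $\gtrsim n$ and $\lesssim n2^{\log^*n}$ | $\gtrsim n$ and $\lesssim n2^{\log^*n}$ | Section 3.3 |
| ReLU | $\asymp n$ | $\asymp n$ | [3, 4] |

The constructions use two known devices: extracting several digits per layer [1, 10], and storing many numbers in the digits of one neuron [9, 10, 11]. The lower bounds are related to the bottleneck effect for linear regions of ReLU networks [12]. They count output values rather than pieces, which makes every layer a potential bottleneck even when the input remains accessible.

*Notation:* Logarithms are to base 2, and $\log^*x$ is the number of times that $\log$ must be applied to $x$ to reach a value $\le1$. We write $[L]=\{1,\dots,L\}$. The relation $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $\asymp$ means that this holds in both directions. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $\widetilde O$ hides a fixed power of $\log n$. Constants may depend on the target $f_0$. Analytic means analytic on a neighborhood of $[0,1]$, and $\|\cdot\|_\infty$ is the sup-norm on $[0,1]$. Dyadic rationals in $[0,1)$ are given their terminating binary expansion, and $1=0.11\ldots$

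## 2 Networks with skip connections

### 2.1 Mathematical definition

We use the classes and parameter counts of [1], with one-dimensional input and output. Let $p_1,\dots,p_L$ be positive integers and $p_0=p_{L+1}=1$. A function $f\in\operatorname{DHN}_{\rm skip}(L,\mathbf p,\mathbf s)$ has the form $f=W_L\mathbf f^{(L)}-b_L$, where

$$\mathbf f^{(1)}(x)=\sigma_0(W_0x-\mathbf b_0),\qquad \mathbf f^{(\ell)}(x)=\sigma_0\big(W_{\ell-1}\mathbf f^{(\ell-1)}(x)+V_{\ell-1}x-\mathbf b_{\ell-1}\big)\quad(2\le \ell\le L).$$

Here $\mathbf f^{(\ell)}$ has $p_\ell$ components, and $V_{\ell-1}$ has at most $s_\ell\le p_\ell$ non-zero entries. The network has $\sum_{\ell=1}^Lp_\ell$ neurons and $\sum_{\ell=0}^L(p_\ell+1)p_{\ell+1}+\sum_{\ell=2}^Ls_\ell$ parameters.

Let $N_{\rm skip}(f_0,n)$ and $P_{\rm skip}(f_0,n)$ be the respective minima of these two numbers over all skip-DHNs, of any architecture, with $\|f-f_0\|_\infty\le2^{-n}$.

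### 2.2 The number of output values

Put $\nu(f):=\log|f([0,1])|$. If $\|f-f_0\|_\infty\le2^{-n}$, the intervals of radius $2^{-n}$ around the values of $f$ cover the range of $f_0$. For continuous non-constant $f_0$, this gives

$$\nu(f)\ge n-O(1).\tag{1}$$

**Proposition 1.** *For every $f\in\operatorname{DHN}_{\rm skip}(L,\mathbf p,\mathbf s)$ and every $\ell\in[L]$,*

$$\nu(f)\le p_\ell+\sum_{j=\ell+1}^L\log(s_j+1).$$

The proof is in Appendix A.1. Information that reaches the output must either pass through layer $\ell$ or be read from the input later. In a network of polynomial size, one layer reads only $O(\log n)$ bits. Hence $\gtrsim n/\log n$ layers must have width $\gtrsim n$.

### 2.3 Minimal network size

**Theorem 2.** *Let $f_0:[0,1]\to\mathbb R$ be non-constant.*

*(i) If $f_0$ is a polynomial, then*

$$N_{\rm skip}(f_0,n)\sim\frac{n^2}{2\log n},\qquad P_{\rm skip}(f_0,n)\sim\frac{n^3}{3\log n}.$$

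*(ii) If $f_0$ is analytic, the first relation still holds, and $P_{\rm skip}(f_0,n)=\widetilde O(n^3)$.*

*(iii) If $f_0$ is continuous, both right-hand sides in (i) are lower bounds up to a factor $1-o(1)$.*

The proof is in Appendices A.2 and A.3. Thus both bounds of [1] can be improved by a factor of order $\log n$, and no further. The wide late layers of that construction are unavoidable, while its last hidden layer of quadratic width is not.

## 3 Networks with linear neurons

### 3.1 Mathematical definition

A network in $\operatorname{DHN}_{\rm lin}(L,\mathbf p,s)$ has no skip connections. Its $\ell$-th hidden layer has $p_\ell\ge1$ Heaviside neurons and, if $\ell<L$, also $s$ neurons with activation $z\mapsto z$. The output is an affine function of the last hidden layer.

Write $w_\ell$ for the total width of layer $\ell$, with $w_0=w_{L+1}=1$. The network has $\sum_{\ell=1}^Lw_\ell$ neurons and $\sum_{\ell=0}^L(w_\ell+1)w_{\ell+1}$ parameters. We define $N_{\rm lin}(f_0,n)$ and $P_{\rm lin}(f_0,n)$ as before, minimizing over $L$, $\mathbf p$ and $s$.

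### 3.2 Minimal network size

A linear neuron can store arbitrarily many bits, but these can only be retrieved at a limited speed.

**Proposition 3.** *For $s\ge1$, every $f\in\operatorname{DHN}_{\rm lin}(L,\mathbf p,s)$ and every $\ell\in[L]$,*

$$\nu(f)\le p_\ell+s\sum_{j=\ell+1}^L\log\frac{e(p_j+s)}{s}.$$

**Theorem 4.** *Let $f_0:[0,1]\to\mathbb R$ be non-constant.*

*(i) If $f_0$ is a polynomial, then*

$$N_{\rm lin}(f_0,n)\sim 2^{3/2}\,\frac{n^{3/2}}{\log n},\qquad P_{\rm lin}(f_0,n)\sim\frac{3^{4/3}}2\,\frac{n^{7/3}}{\log n}.$$

*(ii) If $f_0$ is analytic, the second relation still holds, and $N_{\rm lin}(f_0,n)=\widetilde O(n^{3/2})$.*

*(iii) If $f_0$ is continuous, both right-hand sides in (i) are lower bounds up to a factor $1-o(1)$.*

The proofs are in Appendices B.1–B.3. The fractional exponents come from a trade-off. Reading the input takes $\gtrsim n/\log n$ layers, each of width at least $s$. Retrieving the result takes $\gtrsim n/(s\log n)$ layers of width $\gtrsim n$. The best choice is $s\sim(n/2)^{1/2}$ for neurons and $s\sim(n^2/3)^{1/3}$ for parameters.

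### 3.3 Linear neurons in the last hidden layer

Let $\operatorname{DHN}^+_{\rm lin}(L,\mathbf p,s)$ be the class in which the last hidden layer also has $s$ linear neurons. The result then need not be retrieved digit by digit.

**Theorem 5.** *For every polynomial $f_0$, there is a network $f\in\operatorname{DHN}^+_{\rm lin}(L,(1,\dots,1),2)$ with $\|f-f_0\|_\infty\le2^{-n}$ and*

$$L\lesssim n\,2^{\log^*n}.$$

*For analytic $f_0$, the same holds with $L=\widetilde O(n^{3/2})$.*

These networks have $3L$ neurons and at most $12L$ parameters. They are still piecewise constant, which was the reason in [1] for leaving the last layer unaugmented. For the square function, the size is optimal up to the factor $2^{\log^*n}$, and the second linear neuron cannot be removed.

**Proposition 6.** *Let $f\in\operatorname{DHN}^+_{\rm lin}(L,\mathbf p,s)$ satisfy $|f(x)-x^2|\le2^{-n}$ on $[0,1]$. Then $\sum_{\ell=1}^Lp_\ell\ge n-5$. If $s=1$, then moreover*

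$$\sum_{\ell=1}^L2^{p_{\ell-1}}p_\ell\ge\frac{2^n}{80}.$$

With one linear neuron per layer and bounded width, the depth must therefore be exponential in $n$. Both results are proved in Appendix B.4.

## 4 Application to integer multiplication

A threshold circuit is an acyclic network with binary inputs. Each gate applies $\sigma_0$ to an affine function of the inputs and of earlier gates.

**Theorem 7.** *The binary digits of the product of two $n$-bit integers can be computed by a threshold circuit with $O(n2^{\log^*n})$ gates and integer weights of $O(n)$ bits.*

The proof is in Appendix C. We know of no earlier bound of the form $n(\log n)^{o(1)}$ for this problem.

Threshold gates evaluate an integer linear form at a price of one gate per digit of the result, however many terms the form has. Chinese remaindering therefore costs $O(n)$ gates and can be applied recursively. Chinese remaindering is a standard tool for threshold circuits [6], and recursions of depth $\log^*n$ are familiar from multiplication in other models [13, 14].

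## 5 Discussion

The orders in Table 1 also hold for the product $xy$ on $[0,1]^2$. Three parallel copies of a squaring network approximate $xy=2(\frac{x+y}2)^2-\frac12x^2-\frac12y^2$, and setting $y=x$ gives the converse.

As in [1], all entries of the weight matrices count as parameters, and weights and linear neurons have unlimited precision. The upper bounds of Section 3 rely on this precision. Theorem 7 counts gates and not wires.

Two questions remain open. We do not know whether the factor $2^{\log^*n}$ can be removed. For general analytic targets, we have determined $P_{\rm skip}$ and $N_{\rm lin}$ only up to powers of $\log n$.

## Appendix A Proofs of Section 2

Throughout the appendices, $C_1$ is the number of neurons of a network, $C_2$ is its number of parameters, and $\gamma\in\{1,2\}$. For skip-DHNs we set $w_\ell:=p_\ell$. In both classes, the inequality $2ab\le a^2+b^2$ gives

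$$C_\gamma\le\sum_{\ell=0}^{L+1}(w_\ell+2)^\gamma.\tag{2}$$

We also use the piece count of [1, Theorem 3 and Proposition 9]. On an interval where the Heaviside neurons of all earlier layers are constant, each Heaviside neuron of layer $\ell$ switches at most once. So in all three classes, $[0,1]$ splits into at most $\prod_{\ell=1}^L(p_\ell+1)$ intervals on which all Heaviside neurons are constant. For skip-DHNs and lin-DHNs, it follows that

$$\nu(f)\le\sum_{\ell=1}^L\log(p_\ell+1).\tag{3}$$

### A.1 Proof of Proposition 1

For $\mathbf g\in\{0,1\}^{p_\ell}$, let $f_{\mathbf g}$ be the function obtained by replacing the output of layer $\ell$ by the constant $\mathbf g$. On an interval where layer $j-1$ is constant, only the $s_j$ skip connected neurons of layer $j$ can switch, each at most once. Hence $f_{\mathbf g}$ takes at most $\prod_{j>\ell}(s_j+1)$ values. Since $f(x)=f_{\mathbf g}(x)$ for $\mathbf g=\mathbf f^{(\ell)}(x)$, summing over $\mathbf g$ proves the claim. ∎

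### A.2 Proof of the lower bounds in Theorem 2

**Lemma 8.** *For every skip-DHN or lin-DHN and every $j\in[L]$,*

$$\sum_{\ell=L-j+1}^L\log(w_\ell+1)\le\frac{j+1}\gamma\log\frac{4C_\gamma}j.\tag{4}$$

*If (1) holds and $C_\gamma\le n^{1+\gamma\theta}$ for a fixed $\theta>0$, then $L\ge(1-o(1))\,n/(\theta\log n)$.*

*Proof.* For $\gamma=1$, the $j$ numbers $w_\ell+1$ sum to at most $2C_1$, and (4) follows from the AM–GM inequality.

For $\gamma=2$, split the layers into $h=\lceil j/2\rceil$ consecutive pairs, including the output layer if $j$ is odd. The products $(w_\ell+1)(w_{\ell+1}+1)\le2(w_\ell+1)w_{\ell+1}$ over these pairs sum to at most $2C_2$. By AM–GM, the left side of (4) is at most $h\log(2C_2/h)$, which proves (4).

Now (1), (3) and (4) give

$$n-O(1)\le\frac{L+1}\gamma\log\frac{4C_\gamma}L.$$

This first shows $L\gtrsim n/\log n$. Hence $\log(4C_\gamma/L)\le(\gamma\theta+o(1))\log n$, and inserting this bound proves the last claim. ∎

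*Proof of Theorem 2(iii).* We may assume $C_\gamma\le n^{\gamma+1}$. By Lemma 8 with $\theta=1$,

$$J:=\min\{L-1,\lfloor n/\log n\rfloor\}\sim n/\log n.$$

For $j\le n/\log^2n$, the right side of (4) is $o(n)$. For $n/\log^2n<j\le J$, it is at most $(j+1)(\log n+O(\log\log n))$. Proposition 1 and (1) therefore give

$$w_{L-j}\ge n(1-j/J)-o(n)\qquad\text{uniformly for }0\le j\le J.\tag{5}$$

Since $J\to\infty$, comparison with Riemann sums shows that (5) implies

$$\sum_{j=1}^Jw_{L-j}\ge(1-o(1))\frac{Jn}2,\qquad\sum_{j=1}^Jw_{L-j}\,w_{L-j+1}\ge(1-o(1))\frac{Jn^2}3.\tag{6}$$

The first sum is at most $C_1$ and the second is at most $C_2$. ∎

### A.3 Proof of the upper bounds in Theorem 2

All our constructions use the following description of a computation.

**Definition 1 (Digit program).** A *digit program* consists of $m$ input bits and a sequence of *words* $z_1,\dots,z_M$ with lengths $d_1,\dots,d_M$. The word $z_j$ is an affine form with integer coefficients in the input bits and the digits of $z_1,\dots,z_{j-1}$. We require that $0\le z_j<2^{d_j}$ for *every* assignment of zeros and ones to these variables, including assignments that never occur. The *digits* of $z_j$ are the $d_j$ binary digits of its value, most significant first.

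The *bits* of the program are its input bits and all digits. Its *size* is their number, $S=m+\sum_jd_j$. A *chain* is a sequence of words in which each word uses a digit of the preceding one. The *delay* $D$ is the largest total length of a chain.

If $\beta_1,\beta_2,\dots$ are the digits of $z_j$, then

$$\beta_t=\mathbb I\Big(z_j-\sum_{i<t}2^{d_j-i}\beta_i\ge2^{d_j-t}\Big).\tag{7}$$

So each digit is a threshold function of earlier bits. Conversely, $1-\beta$ is a word, and the two digits of $\beta+\beta'$ are the AND and the XOR of $\beta$ and $\beta'$. A Boolean circuit of fan-in two is therefore a digit program, with size and delay at most proportional to its size and depth.

**Lemma 9.** *Let $f_0$ be analytic. There is a digit program with $m=n+O(1)$ input bits, size $\widetilde O(n^{3/2})$ and delay $\widetilde O(1)$, together with a list of $m$ of its bits and constants $\alpha,\alpha'$, with the following property. If the input consists of the first $m$ digits of $x\in[0,1]$, the listed bits form a binary integer $y$ with*

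$$|\alpha y+\alpha'-f_0(x)|\le2^{-n}.$$

*If $f_0$ is a polynomial, the size can be taken to be $\widetilde O(n)$.*

*Proof.* Sums, differences and products of $O(n)$-bit integers have Boolean circuits of size $\widetilde O(n)$ and depth $\widetilde O(1)$; see [15] and [16, Chapter 3].

Let $\tilde x$ be $x$ truncated to $m$ digits. If $m-n$ is a large enough constant, then $|f_0(x)-f_0(\tilde x)|\le2^{-n-2}$. It suffices to compute, in binary, a number within $2^{-n-1}$ of $f_0(\tilde x)$. Indeed, after adding an integer constant, this number lies in a fixed interval $[0,2^c)$. For $m\ge n+c+2$, its leading $m$ digits determine it up to $2^{-n-2}$.

For a polynomial, round the coefficients to $n+O(1)$ binary places and evaluate exactly. This takes a bounded number of operations on $O(n)$-bit numbers.

For analytic $f_0$ we use the splitting of Paterson and Stockmeyer [17]. The best polynomial approximations of $f_0$ converge geometrically in the degree [18, Theorem 8.2]. Hence there are $h=O(\sqrt n)$ and a polynomial

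$$Q(x)=\sum_{i=0}^{h-1}x^{hi}Q_i(x),\qquad Q_i(x)=\sum_{j=0}^{h-1}c_{hi+j}x^j,$$

with $\|Q-f_0\|_\infty\le2^{-n-2}$. The coefficients of $Q$ in the Chebyshev basis $T_k(2x-1)$ are bounded, and the monomial coefficients of $T_k(2x-1)$ are at most $6^k$ in modulus. Thus $|c_t|\le2^{O(n)}$. We work with $B\ge m$ binary places, where $B$ is a large multiple of $n$.

**Step 1: Powers.** Compute $\tilde x^j=\tilde x^{\lfloor j/2\rfloor}\tilde x^{\lceil j/2\rceil}$ for $2\le j\le h$, truncating every product to $B$ places. Compute $(\tilde x^h)^i$ for $i<h$ in the same way. This takes at most $2h$ multiplications in $O(\log n)$ rounds. By induction, the computed value of $\tilde x^t$, $t\ge1$, lies in $[0,1]$ and has error at most $(t-1)2^{-B}$.

**Step 2: The polynomials $Q_i$.** Round each $c_t$ to $B$ places and insert the computed powers. Then $2^{2B}Q_i$ becomes an affine form $A_i$ in $O(n^{3/2})$ bits, with integer coefficients of $O(n)$ digits. Write $\beta=1-(1-\beta)$ for each bit with a negative coefficient, and expand the coefficients in binary. This gives

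$$A_i=\text{const}+\sum_t2^tA_{i,t}$$

with $O(n)$ terms, where each $A_{i,t}$ is a sum of $O(n^{3/2})$ bits or negated bits.

Make every $A_{i,t}$ a word of length $d=O(\log n)$, and let $a_{i,t,r}$ be its digit of weight $2^r$. Then

$$A_i-\text{const}=\sum_{r=0}^{d-1}2^r\sum_t2^ta_{i,t,r}$$

is a sum of $d$ numbers whose digits are known. So each $A_i$ is obtained with size $\widetilde O(n)$ and delay $\widetilde O(1)$, in parallel for all $i$.

**Step 3: The sum.** Multiply $2^{-2B}A_i$ by the computed value of $\tilde x^{hi}$, and add the $h$ results along a binary tree, without rounding. The result differs from $Q(\tilde x)$ by at most $2^{O(n)-B}\le2^{-n-2}$. The total size is $\widetilde O(hn)$ and the delay is $\widetilde O(1)$. ∎

We implement programs with two operations, both used in [1].

- *Copying.* A bit $\beta$ that is an affine function of one layer is reproduced in the next by the neuron $\mathbb I(\beta\ge1/2)$.
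- *Reading.* For $y\in[0,1]$, the first $k$ digits of $y$ are affine functions of the $2^k-1$ neurons $\mathbb I(y\ge t2^{-k})$, $0<t<2^k$. This holds because these digits are right-continuous step functions with jumps only at the points $t2^{-k}$.

*Proof of Theorem 2(i) and (ii).* Take the program of Lemma 9. Let $k=\lfloor\log(n/\log n)\rfloor$ and $J=\lceil m/k\rceil\sim n/\log n$.

Layer $j\le J$ copies the digits $\beta_1,\dots,\beta_{(j-1)k}$ of $x$. It also uses $2^k-1$ neurons connected to the input to read the first $k$ digits of

$$2^{(j-1)k}\Big(x-\sum_{t\le(j-1)k}2^{-t}\beta_t\Big).$$

Its width is at most $jk+n/\log n=nj/J+o(n)$.

The next $D$ layers run the program. Let $t_j\le D$ be the largest total length of a chain ending in $z_j$. We compute digit $t$ of $z_j$ by (7) in layer $J+t_j-d_j+t$, and we copy all known bits. These layers have width at most $S$. The output is $\alpha y+\alpha'$. By (2),

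$$C_\gamma\le(1+o(1))\frac{n^{\gamma+1}}{(\gamma+1)\log n}+O(DS^\gamma).$$

The last term is $\widetilde O(n^\gamma)$ for polynomials and $\widetilde O(n^{3\gamma/2})$ for analytic functions. Together with part (iii), this proves both claims. ∎

## Appendix B Proofs of Section 3

### B.1 Proof of Proposition 3

The case $\ell=L$ is clear, so let $\ell<L$. For affine functions $a_1,\dots,a_p$ on $\mathbb R^s$, the vector $(\mathbb I(a_i\ge0))_{i\in[p]}$ takes at most

$$\sum_{i=0}^s\binom pi\le\binom{p+s}s\le\Big(\frac{e(p+s)}s\Big)^s$$

values. To see this, choose one point for each value and add a small positive constant to all $a_i$. The chosen points then lie in different open cells of an arrangement of at most $p$ hyperplanes, and the first expression is the classical bound on the number of cells.

Treat the linear neurons of layer $\ell$ as a free variable $\mathbf z\in\mathbb R^s$. The Heaviside neurons of that layer have at most $2^{p_\ell}$ patterns. Once the Heaviside patterns of layers $\ell,\dots,j-1$ are fixed, the preactivations of layer $j$ are fixed affine functions of $\mathbf z$. So layer $j$ has at most $(e(p_j+s)/s)^s$ possible patterns. The pattern of layer $L$ determines the output, and multiplying the bounds proves the claim. ∎

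### B.2 Proof of the lower bounds in Theorem 4

Put $\theta=\gamma/(\gamma+1)$ and

$$\Phi_\gamma(s):=\frac1{\log n}\Big(\frac{ns^\gamma}\theta+\frac{n^{\gamma+1}}s\Big).$$

Over $s>0$, this function is minimized at $s_*=(\gamma+1)^{-1/(\gamma+1)}n^\theta$, and

$$\Phi_\gamma(s_*)=\frac{(\gamma+1)^{1/(\gamma+1)}}\theta\cdot\frac{n^{1+\gamma\theta}}{\log n}.$$

For $\gamma=1,2$, these are the two expressions in the theorem. It therefore suffices to show $C_\gamma\ge(1-o(1))\Phi_\gamma(s)$, and we may assume $C_\gamma\le n^{1+\gamma\theta}$. This excludes $s=0$ for large $n$, because a plain DHN takes at most $p_1+1$ values.

**Step 1: The depth.** Lemma 8 gives

$$L\ge(1-o(1))\frac n{\theta\log n}.\tag{8}$$

Since $C_\gamma\ge(L-2)s^\gamma$, we obtain $s\le n^{\theta+o(1)}$.

**Step 2: The order of $s$.** For large $n$ we have $p_L\ge\nu(f)\ge s$. Hence $p_\ell+s\le2w_\ell$ for all $\ell\in[L]$. Proposition 3, (1) and (4) now yield, for $1\le j<L$,

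$$w_{L-j}\ge n-O(1)-sE_j,\qquad E_j:=\frac{j+1}\gamma\log\frac{4C_\gamma}j-j\log\frac s{2e}.\tag{9}$$

We have $E_j\le c_1j\log n$ for an absolute constant $c_1$. Let $J_0=\lfloor c_2n/(s\log n)\rfloor$ with a small constant $c_2>0$. Then $J_0\to\infty$, $J_0<L$, and $w_{L-j}\ge n/2$ for $0\le j\le J_0$. Thus $n^{1+\gamma\theta}\ge J_0(n/2)^\gamma$. As $\gamma-\gamma\theta=\theta$, this gives $s\ge n^{\theta-o(1)}$. Together with Step 1, $s=n^{\theta+o(1)}$.

**Step 3: The last layers.** Let

$$J=\Big\lfloor\frac{(\gamma+1)n}{s\log n}\Big\rfloor=n^{1-\theta+o(1)}=o(L).$$

For $j\le J/\log n$, the bound from Step 2 gives $sE_j\le O(n/\log n)$. For $J/\log n<j\le J$,

$$\log(4C_\gamma/j)\le(\gamma\theta+\theta+o(1))\log n=(\gamma+o(1))\log n.$$

In this range, $E_j\le j(1-\theta+o(1))\log n$. Since $1-\theta=1/(\gamma+1)$, we obtain $sE_j\le nj/J+o(n)$ in both ranges.

By (9), the estimate (5) holds with this $J$, and hence so does (6). In addition, each index $\ell\le L-J-1$ contributes a term $w_\ell\ge s$ to $C_1$ and a term $(w_\ell+1)w_{\ell+1}\ge s^2$ to $C_2$. These terms do not occur in (6). Using (8),

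$$C_\gamma\ge(L-J-1)s^\gamma+(1-o(1))\frac{Jn^\gamma}{\gamma+1}\ge(1-o(1))\,\Phi_\gamma(s).\qquad∎$$

### B.3 Proof of the upper bounds in Theorem 4

We show that a digit program can be run without copying any bits. Each bit is added, as soon as it is known, to all words that will use it.

Distribute the words over $r$ ordered lists, called *queues*. For $i\in[r]$, let *string* $i$ be the concatenation of the digits of the words in queue $i$. String $0$ consists of the input bits, taken to be the first $m$ digits of $x$. A *schedule* assigns a layer to each bit, subject to two conditions:

- **(a)** The layers are non-decreasing along each string.
- **(b)** Every digit of a word has a strictly later layer than every bit used by that word.

Let $k_{i,\ell}$ be the number of bits of string $i$ assigned to layer $\ell$.

**Lemma 10.** *For every schedule, there is a network with input $x$ whose layer $\ell$ has $r+1$ linear neurons and $\sum_{i=0}^r(2^{k_{i,\ell}}-1)$ Heaviside neurons, such that the following hold.*

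*(i) Every bit is an affine function of the Heaviside neurons in its layer.*

*(ii) Let $z$ be the last word of a queue. If the bits assigned to layers after $\ell$ are exactly the digits of $z$, then $z$ is an affine function of layer $\ell$.*

*Proof.* If queue $i$ is $(z_{j_1},z_{j_2},\dots)$, consider the affine form

$$Z_i:=\sum_t z_{j_t}\,2^{-(d_{j_1}+\dots+d_{j_t})}.$$

Let $Z_i^{(\ell)}$ be its value when all bits assigned to layers after $\ell$ are replaced by zero, and put $Z_0^{(\ell)}:=x$. Let $\beta_{i,t}$ be the $t$-th bit of string $i$, and define

$$K_{i,\ell}:=k_{i,1}+\dots+k_{i,\ell},\qquad Y_i^{(\ell)}:=Z_i^{(\ell)}-\sum_{t\le K_{i,\ell}}2^{-t}\beta_{i,t}.$$

We construct the layers inductively, so that each $Y_i^{(\ell)}$ is an affine function of layer $\ell$. For $\ell=0$, these numbers are $x$ and constants.

Suppose that layer $\ell-1$ has been constructed, and let $i\ge1$. By Definition 1, each word $z_j$ remains an integer in $[0,2^{d_j})$ when some bits are replaced by zero. The binary expansion of $Z_i^{(\ell-1)}$ is thus the concatenation of these integers, without carries.

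By (b), every word with a digit in a layer $\le\ell$ already has its true value in $Z_i^{(\ell-1)}$. By (a), the first $K_{i,\ell}$ digits of $Z_i^{(\ell-1)}$ are therefore the first $K_{i,\ell}$ bits of string $i$. The same is trivially true for $i=0$.

Consequently $2^{K_{i,\ell-1}}Y_i^{(\ell-1)}$ lies in $[0,1]$, and its first $k_{i,\ell}$ digits are the bits of string $i$ assigned to layer $\ell$. Layer $\ell$ reads these digits with $2^{k_{i,\ell}}-1$ Heaviside neurons and stores $Y_i^{(\ell-1)}$ in a linear neuron. The difference $Y_i^{(\ell)}-Y_i^{(\ell-1)}$ is a fixed linear combination of the bits assigned to layer $\ell$. This completes the induction and proves (i).

In the situation of (ii), $Y_i^{(\ell)}$ for the queue containing $z$ equals $z$ times a fixed power of two. ∎

*Proof of Theorem 4(i) and (ii).* Take the program of Lemma 9. Set $s=\lceil s_*\rceil$ and $r=s-1$, with $s_*$ and $\theta$ as in Appendix B.2. We choose the queues and the schedule in three steps.

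**Step 1: Reading the input.** Assign $k=\lfloor\log(s/\log n)\rfloor\sim\theta\log n$ input bits to each layer, until all are assigned. This takes $(1+o(1))n/(\theta\log n)$ layers of width $(1+o(1))s$.

**Step 2: Running the program.** We use Graham's list scheduling [19]. Call a word *ready* once all words whose digits it uses have been completed in earlier layers. In each layer, every idle queue takes a ready word that has not yet been taken, if there is one. Every busy queue then assigns the next digit of its current word to this layer.

All $r$ queues are busy in at most $S/r$ layers. In any other layer, every ready unfinished word advances. Consider a chain with the largest number of unassigned digits. Its first unfinished word is ready, since otherwise a chain with more unassigned digits would exist. So this largest number decreases by one, which can happen at most $D$ times. The step thus takes at most $S/r+D$ layers of width at most $2s$.

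**Step 3: Retrieving the result.** Split the $m$ digits of $y$ into $r$ groups of at most $\lceil m/r\rceil$ bits. Append to each queue a new word, the binary integer formed by one group. Let

$$k'=\Big\lfloor\log\frac n{s\log n}\Big\rfloor\sim\frac{\log n}{\gamma+1}.$$

Assign $k'$ digits of each new word to each layer, until all are assigned. This takes $J\sim n/(sk')\sim(\gamma+1)n/(s\log n)$ layers.

Apply Lemma 10, and add Heaviside neurons that copy the digits of the new words up to the last layer. The $j$-th layer of this step has width at most $s+s2^{k'}+jsk'=nj/J+o(n)$. The number $\alpha y+\alpha'$ is an affine function of the Heaviside neurons of the last layer. We can therefore delete the linear neurons of that layer and obtain a lin-DHN.

Adding the three contributions in (2) gives

$$C_\gamma\le(1+o(1))\,\Phi_\gamma(s_*)+O\big(Ss^{\gamma-1}+Ds^\gamma\big).$$

For polynomials, the last term is $\widetilde O(n)$ if $\gamma=1$ and $\widetilde O(n^{5/3})$ if $\gamma=2$. For analytic functions, it is $\widetilde O(n^{3/2})$ and $\widetilde O(n^{13/6})$, respectively. Since $13/6<7/3$, both claims follow from part (iii). ∎

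### B.4 Proofs of Theorem 5 and Proposition 6

**Lemma 11.** *For every integer $q\ge2$, there is a digit program that computes the digits of $uv\bmod q$ from the digits of $u,v\in\{0,\dots,q-1\}$ and has size $O(\lambda2^{\log^*\lambda})$, where $\lambda=\log q$.*

*Proof.* Residues modulo $q$ are written with $\lceil\log q\rceil$ digits. Let $T(q)$ be the least total word length of such a program. It is finite, since any Boolean circuit can be used.

**Step 1: Reduction modulo a constant.** Let $2\le q\le2^d$, and let $y$ be an integer affine form with values in $[0,2^d)$ under all assignments. Following Barrett [20], we introduce three words.

The first word is $y$, of length $d$. The second is $y\lceil2^{2d}/q\rceil$, of length $3d$, regarded as a form in the digits of $y$. Since

$$0\le2^{-2d}y\lceil2^{2d}/q\rceil-y/q<2^{-d}\le1/q,$$

its leading $d$ digits form the integer $t=\lfloor y/q\rfloor$.

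The third word is $2^{2d}+y-qt$, of length $2d+1$. It is in range for all $y,t\in[0,2^d)$, and its last $\lceil\log q\rceil$ digits are those of $y\bmod q$. The reduction thus has total length $6d+1$.

**Step 2: Chinese remaindering.** Let $\lambda$ be large. Let $\rho_1<\dots<\rho_k$ be the first $k$ primes, where $k$ is minimal with $R:=\rho_1\cdots\rho_k\ge q^2$. By Chebyshev's estimates, there is an absolute constant $c\ge1$ with

$$\rho_k\le c\lambda,\qquad k\lesssim\lambda/\log\lambda,\qquad\log R\le2\lambda+\log(c\lambda).$$

If $u=\sum_t2^tu_t$, then $u$ is congruent modulo $\rho_i$ to the form $\sum_t(2^t\bmod\rho_i)u_t$. The values of this form lie in $[0,(\lambda+1)\rho_k]$. By Step 1, we obtain $u\bmod\rho_i$ with length $O(\log\lambda)$, and likewise $v\bmod\rho_i$. The total over all $i$ is $O(\lambda)$.

Next compute $y_i=uv\bmod\rho_i$ with length $T(\rho_i)$. Choose integers $e_i\in[0,R)$ with $e_i\equiv1$ modulo $\rho_i$ and $e_i\equiv0$ modulo $R/\rho_i$. Then $\sum_ie_iy_i\equiv uv$ modulo $R$. As a form in the digits of the $y_i$, this sum has non-negative coefficients and is at most $2k\rho_kR=2^{O(\lambda)}$.

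Reducing the sum modulo $R$ gives $uv$, because $uv<R$. One more reduction gives $uv\bmod q$. By Step 1, there is an absolute constant $c'$ with

$$T(q)\le c'\lambda+\sum_{i=1}^kT(\rho_i).\tag{10}$$

**Step 3: Solving the recursion.** Choose $\lambda_0\ge4$ such that (10) holds for $\lambda\ge\lambda_0$ and $2^{\lambda_0/2}\ge2c$. Set $\lambda_{j+1}=2^{\lambda_j}/c$. Then $\lambda_{j+1}/2\ge2^{\lambda_j/2}$, so $\lambda_j$ is at least a tower of $j$ twos. Define

$$\tau_j:=\max_{2\le q\le2^{\lambda_j}}\frac{T(q)}{\log q},\qquad\delta_j:=\frac{\log(c\lambda_j)}{\lambda_j}.$$

If $\lambda_j<\lambda\le\lambda_{j+1}$, then all $\rho_i\le2^{\lambda_j}$, and (10) gives

$$T(q)\le c'\lambda+\tau_j\log R\le\big(c'+(2+\delta_j)\tau_j\big)\lambda.$$

Hence $\tau_{j+1}+c'\le(2+\delta_j)(\tau_j+c')$. Since $\sum_j\delta_j<\infty$, we get $\tau_j=O(2^j)$. Taking $j=\log^*\lambda$ completes the proof. ∎

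*Proof of Theorem 5.* Let $f_0$ be a polynomial, and let $\tilde x$ be $x$ truncated to $m=n+O(1)$ digits. Round the coefficients of $f_0$ to $n+O(1)$ binary places, obtaining a polynomial $Q$ with $|Q(\tilde x)-f_0(x)|\le2^{-n}$.

Lemma 11, with $q=2^{O(n)}$ large enough, computes the required powers of the integer $2^m\tilde x$ exactly. The total size is $O(n2^{\log^*n})$. Up to a power of two, $Q(\tilde x)$ is an integer affine form in the digits of these powers. Adding a constant makes this form non-negative under all assignments, and we append it as a last word $z$. For analytic $f_0$, we instead append $z=y$ to the program of Lemma 9. In both cases, an affine function of $z$ approximates $f_0$ with error at most $2^{-n}$.

Put all words into one queue, in their given order, and assign one bit to each layer. Lemma 10 gives a network with one Heaviside neuron and two linear neurons per layer. Cut it off just before the first digit of $z$. Its depth is then the size of the program without $z$. By Lemma 10(ii), $z$ is an affine function of its last layer. ∎

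*Proof of Proposition 6.* Put $\epsilon=2^{-n}$. Eliminating the linear neurons shows that $f(x)=ax+h(x)$, where $a$ is a constant and $h$ is an affine function of all Heaviside neurons.

Let $I=[\frac14,\frac12]$ if $a\ge\frac54$, and $I=[\frac34,1]$ otherwise. On $I$ we have $|2x-a|\ge\frac14$. So every subinterval of $I$ on which $h$ is constant has length at most $8\epsilon$. The piece count from Appendix A gives

$$2^{p_1+\dots+p_L}\ge\prod_{\ell=1}^L(p_\ell+1)\ge\frac1{32\epsilon},$$

which is the first claim.

Now let $s=1$. A Heaviside neuron of layer $\ell$ has preactivation $\mathbf u^\top\mathbf g+cz-b$, where $\mathbf g$ and $z$ are the Heaviside and linear outputs of layer $\ell-1$. For $\ell=1$, the vector $\mathbf g$ is empty and $z=x$. Call $x$ *critical* if one of these preactivations with $c\ne0$ vanishes at $x$. By induction over the layers, all Heaviside neurons are constant near any non-critical point. Hence $h$ is constant on every interval without critical points.

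At a critical point, the neuron concerned and the value of $\mathbf g$ determine $z$. They thus determine all of layer $\ell-1$, and hence $f(x)$. It follows that $f$ takes at most $M:=\sum_\ell2^{p_{\ell-1}}p_\ell$ values at critical points.

For each such value $y$, the set $\{x\in I:|x^2-y|\le\epsilon\}$ is an interval of length at most $4\epsilon$. These intervals cover the critical points in $I$. The rest of $I$ consists of at most $M+1$ intervals, on each of which $h$ is constant. Therefore

$$\tfrac14\le4\epsilon M+8\epsilon(M+1)\le20\epsilon M.\qquad∎$$

## Appendix C Proof of Theorem 7

Apply Lemma 11 with $q=2^{2n}$, and compute each digit by one gate, using (7). Every word in the construction of that lemma has length $O(n)$. The range condition in Definition 1 bounds the coefficients of a word of length $d$ by $2^d$ in modulus. Hence all weights are integers of $O(n)$ bits. ∎
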